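\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\begin{document}
\title{A sharp cube-root law for mixtures containing a geometrically ergodic copula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how slowly a mixture of copulas can mix when one component generates a geometrically ergodic Markov chain. If $\beta_n(C)=O(e^{-\kappa n})$ and $0<a<1$, then for every copula $D$ the $\beta$-mixing coefficients of $aC+(1-a)D$ are at most $\exp(-(c_*-o(1))n^{1/3})$, where $c_*=\frac34\big(\pi^4\kappa^2a/(2-2a)\big)^{1/3}$. For all $a$ and $\kappa$, this bound is attained along a subsequence by a mixture of two geometrically ergodic copulas. We also find the optimal exponent and constant for $\alpha$-mixing, and for components with rate $\exp(-\kappa n^\gamma)$, $0<\gamma<1$.
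\end{abstract}

\section{Introduction}

Suppose that a copula generates a geometrically ergodic Markov chain, and that we mix it with another copula. How slow can the new chain be? The question comes from Longla (2013) \cite{L13}. Longla and Peligrad (2012) \cite{LP} had proved that mixtures of \emph{symmetric} geometrically ergodic copulas are geometrically ergodic. In \cite[Section 3]{L13} symmetry is removed and the remaining components are arbitrary, provided that one component is absolutely regular and one is $\rho$-mixing. For a symmetric copula, $\rho$-mixing follows from geometric ergodicity. In general it does not, as the examples of H\"aggstr\"om (2005) \cite{Hag} and Kontoyiannis and Meyn (2012) \cite{KM} show.

We find what remains of Longla's theorem without $\rho$-mixing. If $\beta_n(C)=O(e^{-\kappa n})$ and $0<a<1$, then for every copula $D$
\begin{equation}\label{cube}
\beta_n\big(aC+(1-a)D\big)\le\exp\Big\{-\Big(\frac34-o(1)\Big)\Big(\frac{\pi^4\kappa^2a}{2(1-a)}\,n\Big)^{1/3}\Big\}.
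\end{equation}
Neither the exponent nor the constant can be improved, even when $D$ is geometrically ergodic too.

\subsection{Definitions}
\subsubsection{Copulas and Markov chains}
Let $\lambda$ be Lebesgue measure on $I=[0,1]$. The formula $C(x,y)=\int_0^xP(u,[0,y])\,du$ identifies copulas with Markov kernels on $I$ that preserve $\lambda$, up to null sets. The chain generated by $C$ is the stationary chain with kernel $P$ and marginal $\lambda$, and we attribute its mixing properties to both $C$ and $P$. If $D$ has kernel $Q$, the mixture $aC+(1-a)D$ has kernel $aP+(1-a)Q$. Its chain tosses an independent coin at each step to choose between $P$ and $Q$. The number $G$ of $P$-steps before the next $Q$-step satisfies
\[
\PP(G=k)=(1-a)a^k\quad(k\ge0),\qquad \bar G:=\E G=\frac a{1-a},\qquad v:=\operatorname{Var}G=\frac a{(1-a)^2}.
\]

\subsubsection{Dependence coefficients}
For a stationary chain $(X_n)$ with kernel $K$ and marginal $\lambda$, put
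\begin{align*}
\alpha_n(K)&=\sup_{A,B}|\PP(X_0\in A,X_n\in B)-\lambda(A)\lambda(B)|,\\
\beta_n(K)&=\int_I\sup_B|K^n(x,B)-\lambda(B)|\,dx,
\end{align*}
and let $\rho_n(K)$ be the norm of $K^n$ on the centered functions of $L^2(\lambda)$. These coefficients are nonincreasing, and they are unchanged if $X_0$ and $X_n$ are replaced by the whole past and future (Bradley (2007) \cite[Theorem 7.3]{Br}). We have $\alpha_n\le\beta_n$ and
\[
d_n:=\sup_{|f|\le1}\|K^nf-\lambda(f)\|_{L^1(\lambda)}=4\alpha_n .
\]
Absolute regularity means $\beta_n\to0$, and geometric ergodicity is equivalent to exponential decay of $\beta_n$. We measure the decay of a nonnegative sequence $x=(x_n)$ by
\[
r_\gamma(x)=\liminf_{n\to\infty}n^{-\gamma}\log(1/x_n).
\]

The closest earlier results are those of \cite{LP,L13} and their extension by Longla (2015) \cite{L15}. They show that a mixture inherits $\rho$-mixing, $\phi$-mixing and absolute regularity from a single component, but give no rate in the last case. Expanding the $n$-th power of $K=aP+(1-a)Q$ and keeping the words that contain $P^m$ gives
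\begin{equation}\label{words}
\beta_n(K)\le\beta_m(P)+(1-a^m)^{\lfloor n/m\rfloor},
\end{equation}
and likewise for $\alpha$. From $\beta_m(P)=O(e^{-\kappa m})$ this yields only a negative power of $n$. The mere fact that geometric ergodicity can be lost can be deduced from the known examples (see Proposition \ref{char}).

The exponent $1/3$ has a simple explanation. A geometrically ergodic chain may move at unit speed along a path of length $L$ and mass $e^{-\kappa L}$. If $D$ cancels the drift, the path holds the mixture for $n$ steps with probability about $\exp(-\kappa L-cn/L^2)$, and one optimizes over $L$ as in Donsker and Varadhan (1979) \cite{DV}. This agrees with the square-root limit on nonreversible acceleration of Chen, Lov\'asz and Pak (1999) \cite{CLP}. Gao, Roberts and Wang (2026) \cite{GRW} study that limit for lifts of subgeometric diffusions by means of weak Poincar\'e inequalities \cite{RW,ALPW}. The constant in (\ref{cube}) needs other tools. Our upper bound lets the exponent $p$ of an $L^p$ norm vary with time, an idea that goes back to Gross (1975) \cite{Gr}. Our extremal chain moves through paths whose lengths first grow and then shrink. We know of no earlier determination of the optimal rate for mixtures.

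Section 2 proves the upper bound. Section 3 constructs the slowest mixtures, and then considers mixtures with the Hoeffding lower bound and with the transposed copula.

\section{A bound on the mixing rate of a mixture}
\subsection{The bound}
Throughout the paper $0<a<1$, $0<\gamma\le1$ and $\kappa>0$. Put
\[
\zeta=\frac\gamma{\gamma+2},\qquad b_\eta=\int_\eta^{1-\eta}(s(1-s))^{\gamma/2}ds,\qquad b=b_0,
\]
\[
c_*=\frac{\gamma+2}2\,(\kappa b)^{1-\zeta}\Big(\frac{4\pi^2a}{\gamma(1-a)}\Big)^{\zeta}.
\]
For $\gamma=1$ we have $\zeta=1/3$ and $b=\pi/8$, which gives the constant in (\ref{cube}).

\begin{theorem}\label{upper}
Let $C$ be a copula with $r_\gamma(\alpha(C))\ge\kappa$, let $D$ be any copula, and let $K$ be the kernel of $aC+(1-a)D$. Then $r_\zeta(\alpha(K))\ge c_*$. If in addition $C$ or $D$ is absolutely regular, then $r_\zeta(\beta(K))\ge c_*$.
\end{theorem}

The proof occupies the rest of this section. Since $c_*$ is continuous in $\kappa$, we may lower $\kappa$ slightly and assume that
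\begin{equation}\label{hyp}
\alpha_m(P)=O(e^{-\kappa m^\gamma}).
\end{equation}
We first show that a run of $P$-steps of random length contracts one $L^p$ norm into another. This bounds hitting times, which we then convert into mixing coefficients.

\subsection{The effect of a run of random length}
Fix $0<\eta<1/2$ and put $\omega(s)=2(1-\eta)\pi^2v\,s(1-s)$.

\begin{lemma}\label{line}
There is $L_0=L_0(a,\eta)$ with the following property. Let $L\ge L_0$ and $s=1/p\in[\eta,1-\eta]$. Let $(y_t)_{t\in\mathbb Z}$ be nonnegative and finitely supported, with no $L$ consecutive positive terms. Then $z_t=(1-a)\sum_{k\ge0}a^ky_{t+k}$ satisfies
\[
\|z\|_{\ell^p}\le e^{-\omega(s)/L^2}\|y\|_{\ell^p}.
\]
\end{lemma}

\begin{proof}
All estimates are uniform in $s$. Since $z_t=(1-a)y_t+az_{t+1}$, H\"older's inequality gives, for $\tau>-a$,
\begin{equation}\label{holder}
(1-a)y_t^p+(a+\tau)z_{t+1}^p\ge\chi(\tau)z_t^p,
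\end{equation}
where
\[
\chi(\tau)=\big[1-a+a(1+\tau/a)^{-1/(p-1)}\big]^{1-p}=1+\tau-c_0\tau^2+O(|\tau|^3),\quad c_0=\frac{1-a}{2a(1-s)}.
\]
Put $c=(1+\eta/3)c_0$, $g=(1-\eta/3)\pi^2/(cL^2)$ and $F(\tau)=g+c\tau^2$. Choose $\delta>0$, independent of $L$, so small that
\[
\chi(\tau)\ge1+\tau-c\tau^2\ \text{ on }[-\delta,\delta],\qquad a-\delta\ge(1+2\delta)a^p,\qquad1-4c\delta>\sqrt{1-\eta/3}.
\]
For large $L$ we then have $F\le\delta$ on $[-\delta,\delta]$. Define $\tau_t=\delta$ if $y_t=0$, and $\tau_t=\tau_{t+1}-F(\tau_{t+1})$ otherwise.

We claim that $|\tau_t|\le\delta$ for all $t$. A step of the recursion from $\tau\in[-\delta,\delta]$ crosses an interval of length $F(\tau)$ on which $|F'|\le4c\delta$. So the integral of $1/F$ over this interval is at most $1/(1-4c\delta)$. The number of steps needed to go from $\delta$ to below $-\delta$ is therefore at least
\[
(1-4c\delta)\int_{-\delta}^\delta\frac{d\tau}{F(\tau)}\ge(1-4c\delta)\Big(\frac L{\sqrt{1-\eta/3}}-\frac2{c\delta}\Big),
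\]
which exceeds $L$ when $L$ is large. This proves the claim.

It follows that, for every $t$,
\[
(1-a)y_t^p+(a+\tau_{t+1})z_{t+1}^p\ge(1+g+\tau_t)z_t^p.
\]
For $y_t>0$ this comes from (\ref{holder}). For $y_t=0$ it comes from $z_t=az_{t+1}$ and the second condition on $\delta$. Summing over $t$ cancels the terms with $\tau$ and leaves $(1-a)\sum y_t^p\ge(1-a+g)\sum z_t^p$. Finally, as $L\to\infty$,
\[
L^2s\log\Big(1+\frac g{1-a}\Big)\to\frac{1-\eta/3}{1+\eta/3}\,2\pi^2v\,s(1-s)>\omega(s).\qedhere
\]
\end{proof}

For an $n$-tuple $f=(f_1,\dots,f_n)$ of bounded nonnegative functions on $I$, define
\[
\|f\|_p=\Big(\frac1n\sum_{t=1}^n\lambda(f_t^p)\Big)^{1/p},\qquad(\mathcal Rf)_t=(1-a)\sum_{k=0}^{n-t}a^kP^kf_{t+k}.
\]
Put also
\begin{equation}\label{Psi}
\Psi(s,\varepsilon)=\min_{x>0}\Big(\varepsilon\kappa x^\gamma+\frac{\omega(s)}{x^2}\Big)=\frac{\gamma+2}2(\kappa\varepsilon)^{1-\zeta}\Big(\frac{2\omega(s)}\gamma\Big)^\zeta.
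\end{equation}

\begin{proposition}\label{contract}
Assume (\ref{hyp}) and fix $A>0$. Let $0<\varepsilon\le A/n$, and let $1/p=s$ and $1/q=s+\varepsilon$ lie in $[\eta,1-\eta]$. If $\lambda(f_t>0)\le1/2$ for every $t$, then
\[
\|\mathcal Rf\|_q\le\exp\big(-\Psi(s,\varepsilon)+o(n^{\zeta-1})\big)\|f\|_p
\]
as $n\to\infty$, uniformly in $s$, $\varepsilon$ and $f$.
\end{proposition}

\begin{proof}
Assume $\|f\|_p=1$. Let $(Y_t)$ be the chain generated by $C$. Put $y_t=f_t(Y_t)$ for $1\le t\le n$ and $y_t=0$ otherwise, and define $z$ as in Lemma \ref{line}. Write $|y|_p=(n^{-1}\sum_{t=1}^ny_t^p)^{1/p}$ and $Z=|y|_p^p$, so that $\E Z=1$. Since $(\mathcal Rf)_t(Y_t)=\E(z_t\mid Y_t)$ and $q<p$, Jensen's inequality gives
\begin{equation}\label{jensen}
\|\mathcal Rf\|_q^q\le\E|z|_q^q\le\E|z|_p^q.
\end{equation}

Call an index $t$ \emph{large} if $y_t>|y|_p/n$. Let $\ell=\lceil n^{1/4}\rceil$, and let $m$ be the least integer $m\ge\ell$ such that no $m+2$ consecutive indices are large. Apply Lemma \ref{line} to the restriction of $y$ to the large indices. On the rest of $y$, use that $y\mapsto z$ is a contraction of $\ell^p$. For large $n$ we get
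\begin{equation}\label{path}
|z|_p\le\big(e^{-\omega(s)/(m+2)^2}+1/n\big)|y|_p\le\exp\Big(-\frac{\omega(s)}{(m+2)^2}+\frac2n\Big)|y|_p.
\end{equation}
Let $\mathcal B$ be the event $Z<n^{-4}\exp(\kappa(m^\gamma-\ell^\gamma))$. We have $|y|_p^q=Z\cdot Z^{-q\varepsilon}$ and $(m+2)^\gamma\le m^\gamma+2$. Also $\varepsilon(\ell^\gamma+\log n)=o(n^{\zeta-1})$, because $\gamma/4<\zeta$. So (\ref{Psi}) and (\ref{path}) give
\begin{equation}\label{good}
|z|_p^q\le Z\exp\big(-q\Psi(s,\varepsilon)+o(n^{\zeta-1})\big)\quad\text{outside }\mathcal B.
\end{equation}

We next show that $\E(Z;\mathcal B)=O(1/n)$. The part where $Z\le1/n$ contributes at most $1/n$. On the rest of $\mathcal B$ we have $m>\ell$, so some $m+1$ consecutive indices are large. Split this event according to the value $k$ of $m$, the first index $t_0$ of such a run, and the number $x\in\{2^i/n:i\ge0\}$ with $x<Z\le2x$. Only values $x\le n^{-4}e^{\kappa k^\gamma}$ occur. On each piece,
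\[
Y_t\in E_t:=\{f_t^p>x/n^p\}\quad(t_0\le t\le t_0+k),\qquad\lambda(E_t)\le\min(1/2,\,n^{p+1}/x).
\]
Looking only at the two ends of the run, we see that the piece has probability at most $(n^{p+1}/x)^2+\alpha_k(P)$. Looking instead at indices spaced $j=\lfloor\sqrt\ell\rfloor$ apart, we get by induction the bound $\delta_n=2^{-j}+2\alpha_j(P)$, which decays faster than any power of $n$. So the probability is at most $\alpha_k(P)+\delta_n^{1/4}(n^{p+1}/x)^{3/2}$. Multiplying by $2x$ and summing over $x$ gives at most
\[
4n^{-4}e^{\kappa k^\gamma}\alpha_k(P)+2\delta_n^{1/4}n^{3(p+1)/2}\sum_xx^{-1/2}=O(n^{-4}).
\]
There are at most $n^2$ pairs $(k,t_0)$, so $\E(Z;\mathcal B)=O(1/n)$.

Since $q/p=1-O(1/n)$, Jensen's inequality now yields $\E(|z|_p^q;\mathcal B)\le\E(Z;\mathcal B)^{q/p}=O(1/n)$. Combine this with (\ref{jensen}) and (\ref{good}), and note that $\Psi(s,\varepsilon)\to0$ and $1/n=o(n^{\zeta-1})$.
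\end{proof}

\subsection{From hitting times to mixing coefficients}
For a stationary chain $(X_t)$ with kernel $K$, put $e_0=1$ and
\[
e_n(K)=\sup\{\PP(X_1\in A_1,\dots,X_n\in A_n):\ \lambda(A_t)\le1/2\text{ for all }t\}.
\]
This is the largest probability of avoiding a large moving target. Sousi and Winkler (2014) \cite{SW} used such targets to characterize mixing times of finite chains.

\begin{proposition}\label{target}
Under (\ref{hyp}), $K=aP+(1-a)Q$ satisfies $r_\zeta(e(K))\ge c_*$.
\end{proposition}

\begin{proof}
Given the sets $A_t$, define $(\mathcal Qf)_t=1_{A_t}Qf_{t+1}$ for $t<n$, and $(\mathcal Qf)_n=0$. The operator $\mathcal Q$ increases none of the norms $\|\cdot\|_p$, and Proposition \ref{contract} applies to $\mathcal Qf$.

Let $N=\lfloor(1-\eta)(1-a)n\rfloor$. Consider the event that at least $N$ of the $n-1$ transitions use $Q$, and that each of the first $N$ of these starts at a time $t$ with $X_t\in A_t$. Its probability given $X_1=x$ is $((\mathcal R\mathcal Q)^N1)_1(x)$. Fewer than $N$ transitions use $Q$ only with exponentially small probability. Hence, for some $c>0$,
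\begin{equation}\label{split}
\PP(X_1\in A_1,\dots,X_n\in A_n)\le O(e^{-cn})+n\|(\mathcal R\mathcal Q)^N1\|_1.
\end{equation}

Choose $\eta=s_0<\dots<s_N=1-\eta$ so that $(s(1-s))^{\gamma/2}$ has integral $b_\eta/N$ over each $[s_j,s_{j+1}]$. Then $\varepsilon_j=s_{j+1}-s_j$ satisfies $\varepsilon_j(s_j(1-s_j))^{\gamma/2}\sim b_\eta/N$, uniformly in $j$. Applying Proposition \ref{contract} $N$ times gives
\[
\|(\mathcal R\mathcal Q)^N1\|_1\le\|(\mathcal R\mathcal Q)^N1\|_{1/s_N}\le\exp\Big(-\sum_{j<N}\Psi(s_j,\varepsilon_j)+o(n^\zeta)\Big).
\]
Since $\gamma(1-\zeta)/2=\zeta$, formula (\ref{Psi}) shows that
\[
\sum_{j<N}\Psi(s_j,\varepsilon_j)\sim\frac{\gamma+2}2(\kappa b_\eta)^{1-\zeta}\Big(\frac{4(1-\eta)\pi^2vN}\gamma\Big)^\zeta.
\]
These bounds do not depend on the sets $A_t$. Insert them in (\ref{split}) and let $\eta\to0$.
\end{proof}

\begin{lemma}\label{toalpha}
For any kernel $K$ that preserves $\lambda$ and satisfies $\alpha_n(K)\to0$, we have $r_\zeta(\alpha(K))\ge r_\zeta(e(K))$.
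\end{lemma}

\begin{proof}
Let $0<c<r_\zeta(e(K))$ and $w_n=e^{cn^\zeta}$, so that $w_{i+j}\le w_iw_j$. By dominated convergence there is $k\ge1$ such that $\bar e_j=\min(d_k,2e_j)$ satisfies $\sum_{j\ge1}w_j\bar e_{j-1}\le1/8$. Given $|f|\le1$, let $g_0=K^kf-\lambda(f)$ and define recursively
\[
A_j=\{|Kg_{j-1}|>2\lambda(|g_{j-1}|)\},\qquad g_j=1_{A_j}Kg_{j-1},\qquad h_j=Kg_{j-1}-g_j.
\]
Then $\lambda(A_j)\le1/2$ and $|g_j|\le2\cdot1_{A_j}K1_{A_{j-1}}\cdots K1_{A_1}$. Also $\lambda(|g_j|)\le\lambda(|g_0|)\le d_k$. Hence $\lambda(|g_j|)\le\bar e_j$ and $|h_j|\le2\bar e_{j-1}$. Centering each term of the identity $K^ng_0=g_n+\sum_{j=1}^nK^{n-j}h_j$, we obtain
\[
d_{n+k}\le2\bar e_n+2\sum_{j=1}^n\bar e_{j-1}d_{n-j}.
\]
Since $\zeta<1$, we have $w_{n+k}\le2w_n$ for large $n$. So $w_{n+k}d_{n+k}\le1+\frac12\max_{i<n}w_id_i$ for large $n$, and $(w_nd_n)$ is bounded.
\end{proof}

The next lemma belongs to classical renewal theory; see Nummelin (1984) \cite{Nu} and, for polynomial $\alpha$-mixing rates, Bolthausen (1982) \cite{Bo}. We include a proof because we cannot afford any loss in the constant.

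\begin{lemma}\label{renewal}
Let $K$ preserve $\lambda$ and satisfy $K(x,\cdot)\ge\sigma(x)\nu$, where $\nu$ is a probability measure, $\sigma\ge0$ and $\lambda(\sigma)>0$. Put $R=K-\sigma\otimes\nu$ and $p_n=\lambda R^n1$. Let $w_n=e^{cn^\xi}$ with $c>0$ and $0<\xi\le1$.
\begin{enumerate}
\item If $\xi<1$ and $\sum w_n\alpha_n(K)<\infty$, then $p_n+\beta_n(K)=O(1/w_n)$.
\item If $\sum_{n\ge1}w_np_n<1/2$, then $\beta_n(K)=O(1/w_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $t_n=\nu R^n1$, $u_{-1}=0$, $u_0=1$ and $u_n=\nu K^{n-1}\sigma$ for $n\ge1$. Expanding $(R+\sigma\otimes\nu)^n$ according to the last factor $\sigma\otimes\nu$ gives
\begin{equation}\label{last}
\nu K^n=\sum_{j\le n}u_{n-j}\,\nu R^j,\qquad\lambda=\lambda R^n+\lambda(\sigma)\sum_{j<n}\nu R^j.
\end{equation}
In particular $\lambda(\sigma)\nu\le\lambda$ and $\lambda R^j\sigma=p_j-p_{j+1}=\lambda(\sigma)t_j$. Expanding according to the first such factor gives, with $\|\cdot\|$ the total variation norm,
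\begin{equation}\label{first}
\beta_n(K)\le p_n+\sum_{j<n}t_j\|\nu K^{n-1-j}-\lambda\|.
\end{equation}
Let $t(z)=\sum t_nz^n$ and $U(z)=\sum(u_n-u_{n-1})z^n$. Taking total masses in the first identity of (\ref{last}) shows that $U(z)t(z)=1$ for $|z|<1$. Let $\mathcal A$ be the Banach algebra of power series $\sum x_nz^n$ with $\sum w_n|x_n|<\infty$.

In case 1 we have $\|\nu K^n-\lambda\|\le d_n/\lambda(\sigma)$. Hence $U\in\mathcal A$ and $U(1)=\lambda(\sigma)>0$. Since $t_n$ is nonincreasing and $t_0=1$, we have $|(1-z)t(z)|\le2$, and so $|U(z)|\ge|1-z|/2$. Thus $U$ has no zero in the closed unit disc. When $w_n^{1/n}\to1$, the Wiener--Gelfand theorem \cite{GRS} says that every such element of $\mathcal A$ is invertible. So $\sum w_nt_n<\infty$ and $\lambda(\sigma)\sum t_n=1$. It follows that $p_n=\lambda(\sigma)\sum_{j\ge n}t_j=O(1/w_n)$, and (\ref{first}) gives the bound on $\beta_n$.

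In case 2 we have $\lambda(\sigma)=1-p_1>1/2$, so $t_n\le2p_n$ and $\sum_{n\ge1}w_nt_n<1$. The Neumann series shows that $U=1/t\in\mathcal A$. Since $p_n\to0$, (\ref{last}) gives $\lambda=\lambda(\sigma)\sum_j\nu R^j$. Hence $U(1)=\lambda(\sigma)$ and $|u_n-\lambda(\sigma)|=O(1/w_n)$. Therefore
\[
\|\nu K^n-\lambda\|\le\sum_{j\le n}|u_{n-j}-\lambda(\sigma)|\,t_j+\sum_{j>n}t_j=O(1/w_n),
\]
and (\ref{first}) applies again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
By the version of (\ref{words}) for $\alpha$, we have $\alpha_n(K)\to0$. Proposition \ref{target} and Lemma \ref{toalpha} then give $r_\zeta(\alpha(K))\ge c_*$.

If $C$ or $D$ is absolutely regular, so is $K$, by (\ref{words}). An absolutely regular stationary chain is Harris recurrent on a set of full measure \cite[Corollary 21.7]{Br}. It therefore has a small set: $K^k\ge\delta1_S\otimes\nu$ for some $k\ge1$, $\delta>0$, probability measure $\nu$ and set $S$ with $\lambda(S)>0$ \cite[Theorem 5.2.2]{MT}. Let $0<c<c_*$. Part 1 of Lemma \ref{renewal}, applied to $K^k$ with $w_n=e^{c(kn)^\zeta}$, gives $\beta_{kn}(K)=O(e^{-c(kn)^\zeta})$. Since $\beta_n$ is nonincreasing, $r_\zeta(\beta(K))\ge c$.
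\end{proof}

\section{On the optimality of the rate}
\subsection{The slowest mixtures}

\begin{theorem}\label{lower}
Let $\kappa'=\kappa(\bar G/3)^\gamma$. There are copulas $C$ and $D$, depending on $a$, $\gamma$ and $\kappa$, such that
\[
\beta_n(C)=O(e^{-\kappa n^\gamma}),\qquad\beta_n(D)=O(e^{-\kappa'n^\gamma}),
\]
and the kernel $K$ of $aC+(1-a)D$ satisfies $r_\zeta(\alpha(K))=r_\zeta(\beta(K))=c_*$.
\end{theorem}

The construction uses slanted strips in $\mathbb Z^2$, in which $P$ moves up and $Q$ moves right. Either kernel alone leaves a strip quickly, but the mixture can follow it. We first study one strip.

Fix $0<\eta<1/2$. Let $\varphi$ be the probability density proportional to $\sin^2(\pi y)\exp(-\eta/(y(1-y)))$ on $(0,1)$, extended by zero. The powers $\varphi^\theta$ are smooth on $\mathbb R$, and each derivative is bounded uniformly for $\theta$ in compact subsets of $(0,1]$. By dominated convergence,
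\[
J:=\int_0^1(\varphi')^2/\varphi\to4\pi^2\quad\text{as }\eta\to0.
\]
For a large integer $L$ put $T_L=\lceil L/\bar G\rceil+1$, $\iota_L=vJT_L/L^2$ and
\[
\Sigma_L=\{(i,k)\in\mathbb Z^2:\ 1\le i\le T_L,\ 0<k-i\bar G<L\}.
\]
A column of $\Sigma_L$ has at most $L$ sites, and no row meets both the first and the last column. On these two columns define probability vectors
\[
\mu_L(k)\propto\varphi\big((k-\bar G)/L\big),\qquad\nu_L(l)\propto\varphi\big((l-T_L\bar G)/L\big).
\]
Start a lattice path at $(1,k)$, where $k$ has law $\mu_L$. In column $i$ it makes $G_i$ steps up and then one step right, the $G_i$ being independent copies of $G$. Let $l=k+G_1+\dots+G_{T_L}$. If the path stays in $\Sigma_L$ up to and including $(T_L,l)$, put $\Delta=\log(\nu_L(l)/\mu_L(k))$. Otherwise put $\Delta=-\infty$.

\begin{lemma}\label{strip}
As $L\to\infty$, uniformly for $\theta$ in compact subsets of $(0,1)$,
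\[
\Lambda_L(\theta):=\log\E e^{\theta\Delta}=-\tfrac12\iota_L\big(\theta(1-\theta)+o(1)\big).
\]
\end{lemma}

\begin{proof}
Put $y_k=(k-\bar G)/L$, $S_i=\sum_{j\le i}(G_j-\bar G)$ and $\xi=(S_{T_L}+\bar G)/L$. Riemann sums of mesh $1/L$ for smooth compactly supported functions have error $O(L^{-2})$. So both normalizing sums equal $L(1+O(L^{-2}))$, and
\[
\E e^{\theta\Delta}=\frac{1+O(L^{-2})}L\sum_k\varphi^{1-\theta}(y_k)\,\E\big(\varphi^\theta(y_k+\xi);\ \text{the path from $k$ stays in }\Sigma_L\big).
\]
Dropping the condition on the path changes this by $O(L^{-2})$. Indeed, if $y_k$ is within $L^{-1/4}$ of $0$ or $1$, then $\varphi^{1-\theta}(y_k)=O(L^{-2})$. Otherwise an exit forces $\max_{i\le T_L}|S_i|\ge L^{3/4}-\bar G$. By Doob's inequality for eighth moments, this has probability $O(T_L^4/L^6)=O(L^{-2})$.

Now replace the sum by an integral. Taylor's formula and an integration by parts give
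\[
\int\varphi^{1-\theta}(y)\varphi^\theta(y+\xi)\,dy=1-\tfrac12\theta(1-\theta)J\xi^2+O(|\xi|^3).
\]
Finally $J\,\E\xi^2=\iota_L+O(L^{-2})$ and $\E|\xi|^3=O(L^{-3/2})$, while $\iota_L$ has order $1/L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
In Steps 1 to 3 we build and study one block of the state space. There $\eta$ is fixed and a parameter $H$ tends to infinity.

\emph{Step 1: the widths of the strips.} Put $h(\theta)=\kappa H^\gamma(\theta(1-\theta))^{\gamma/2}$ and $\theta_1=1-\eta$. Given $\theta_j\ge\eta$, let $L_j=\lfloor H\sqrt{\theta_j(1-\theta_j)}\rfloor$. Write $T_j,\iota_j,\mu_j,\nu_j,\Lambda_j$ for the objects attached to $L_j$, and define $\theta_{j+1}$ by
\[
\iota_j=\kappa\gamma H^\gamma(\theta_j(1-\theta_j))^{\gamma/2-1}(\theta_j-\theta_{j+1}).
\]
Let $m$ be the last index with $\theta_m\ge\eta$. The steps $\theta_j-\theta_{j+1}$ have order $H^{-1-\gamma}$, so $m=O(H^{1+\gamma})$ and $\sum_{j\le m}\iota_j=O(H^\gamma)$. Comparing Riemann sums with integrals gives
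\begin{align}
\sum_{i<j}\iota_i(\theta_i-\tfrac12)&=h(\theta_j)-h(\theta_1)+o(H^\gamma)\quad\text{uniformly in }j\le m,\label{drift}\\
\sum_{j\le m}\tfrac12\iota_j\theta_j^2&\le\Big(\frac{\gamma+2}2\kappa b+o(1)\Big)H^\gamma,\label{cost}\\
N:=\sum_{j\le m}T_j&=\sum_{j\le m}\frac{\iota_jL_j^2}{vJ}\sim\frac{\kappa\gamma b_\eta}{vJ}H^{\gamma+2}.\label{time}
\end{align}
In (\ref{cost}) we used $\int_0^1\theta^2(\theta(1-\theta))^{\gamma/2-1}d\theta=(\gamma+2)b/\gamma$.

\emph{Step 2: the kernels on a block.} The block consists of the points $(j,i,k,x)$ with
\[
1\le j\le m,\qquad(i,k)\in\Sigma_{L_j},\qquad0<x<\bar x_j:=\exp(-\kappa L_j^\gamma-\eta H^\gamma).
\]
It is a finite union of intervals, and we give it Lebesgue measure $\lambda$. Define substochastic kernels $P_0$ and $Q_0$ by the following moves. A move to a point outside the block kills the chain.
\begin{itemize}
\item $P_0$ replaces $k$ by $k+1$.
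\item If $i<T_j$, then $Q_0$ replaces $i$ by $i+1$.
\item From $(j,T_j,l,x)$ with $j<m$, the kernel $Q_0$ draws $k$ from $\mu_{j+1}$ and moves to $(j+1,1,k,x\mu_{j+1}(k)/\nu_j(l))$. From the last column of strip $m$ it kills the chain.
\end{itemize}
We have $\lambda P_0\le\lambda$ and $\lambda Q_0\le\lambda$. Only the third move needs checking. The mass that it brings from height $l$ to a given height $k$ has density at most $\nu_j(l)$, and these densities sum to at most $1$.

Started in strip $j$, the kernel $P_0$ visits at most $L_j$ sites. The kernel $Q_0$ cannot cross strip $j+1$, so it visits at most $3L_j/\bar G$ sites when $H$ is large. Strip $j$ has mass at most $T_jL_j\bar x_j$. By the choice of $\kappa'$,
\begin{equation}\label{short}
\sum_{n\ge1}\big(e^{\kappa n^\gamma}\lambda P_0^{n-1}1+e^{\kappa'n^\gamma}\lambda Q_0^{n-1}1\big)=O(mH^3e^{-\eta H^\gamma})\to0.
\end{equation}

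\emph{Step 3: survival of the mixture.} Let $h_1=h(\theta_1)+3\eta H^\gamma$. The set of points $(1,1,k,x)$ with $x<\mu_1(k)e^{-h_1}$ lies in the block and has measure $e^{-h_1}$. Start $K_0=aP_0+(1-a)Q_0$ uniformly on this set, so that the initial height has law $\mu_1$. Generate the chain from $m$ independent entry heights and $N$ independent copies of $G$, one for each column. These define independent variables $\Delta_1,\dots,\Delta_m$ as in Lemma \ref{strip}. Put
\[
V_j=\sum_{i\le j}\big(\Delta_i-\iota_i(\theta_i-\tfrac12)\big),\qquad\mathcal E=\{\max_{j\le m}|V_j|\le\eta H^\gamma\}.
\]
On $\mathcal E$ no lattice path leaves its strip. The ratio $x/\mu_j(k)$, taken on entry into strip $j$, is multiplied by $e^{-\Delta_j}$ from one strip to the next. By (\ref{drift}), on $\mathcal E$ and for large $H$, the value of $x$ on entry into strip $j$ satisfies
\[
x<\exp\Big(-h_1-\sum_{i<j}\Delta_i\Big)\le\exp\big(-h(\theta_j)-2\eta H^\gamma+o(H^\gamma)\big)<\bar x_j.
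\]
So on $\mathcal E$ the chain passes through all $N$ columns before it is killed.

We bound $\PP(\mathcal E)$ by Cram\'er's change of measure. Let $\tilde\PP$ have density $\exp\sum_j(\theta_j\Delta_j-\Lambda_j(\theta_j))$ with respect to $\PP$. Under $\tilde\PP$ the $\Delta_j$ are finite and independent. For fixed $u$ with $0<|u|\le\eta/2$ and large $H$, Lemma \ref{strip} gives
\[
\log\tilde\E e^{u(V_j-V_{j-1})}=\iota_j(u^2/2+o(1))\le u^2\iota_j.
\]
The maximal inequality for exponential martingales yields $\tilde\PP(\mathcal E^c)\le2\exp(-|u|\eta H^\gamma+u^2\sum\iota_j)$. This tends to $0$ if $|u|$ is chosen small enough. Since $\theta_j$ decreases in $(0,1)$, summation by parts gives $|\sum\theta_j(V_j-V_{j-1})|\le\eta H^\gamma$ on $\mathcal E$. Using Lemma \ref{strip} again, we find that on $\mathcal E$
\[
\sum_j(\theta_j\Delta_j-\Lambda_j(\theta_j))\le\sum_j\tfrac12\iota_j\theta_j^2+(\eta+o(1))H^\gamma.
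\]
By (\ref{cost}), $\PP(\mathcal E)\ge\exp\big(-(\frac{\gamma+2}2\kappa b+\eta+o(1))H^\gamma\big)$.

The time needed to pass through $N$ columns is a sum of $N$ independent copies of $1+G$. It is less than $n=\lfloor(1-\eta)N/(1-a)\rfloor$ with probability exponentially small in $N$. By (\ref{time}), this is negligible compared with $\PP(\mathcal E)$. Taking the factor $e^{-h_1}$ into account and using (\ref{time}) once more, we obtain for large $H$
\begin{equation}\label{long}
n^{-\zeta}\log\frac1{\lambda K_0^{n-1}1}\le\Big(\frac{\gamma+2}2\kappa b+\kappa\eta^{\gamma/2}+5\eta\Big)\Big(\frac{aJ}{(1-\eta)(1-a)\kappa\gamma b_\eta}\Big)^\zeta.
\end{equation}
The right side tends to $c_*$ as $\eta\to0$.

\emph{Step 4: the copulas.} Take a sequence $\eta_r\to0$, $r\ge1$. For each $r$ choose a block with $H$ so large that (\ref{long}) holds with $n=n_r\ge r$, and that the sum in (\ref{short}) is less than $2^{-r-1}$. The blocks have total mass less than $1/2$. Place their intervals end to end in $I$, call the union $\Omega$, and let $\lambda_B$ be the uniform law on $B=I\setminus\Omega$. Define
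\begin{equation}\label{complete}
P(x,\cdot)=\begin{cases}P_0(x,\cdot)+(1-P_01(x))\lambda_B,&x\in\Omega,\\[2pt]
\lambda(B)^{-1}\big(\lambda-\int_\Omega P(y,\cdot)\,dy\big),&x\in B.\end{cases}
\end{equation}
The second line is a probability measure, because $\lambda P_0\le\lambda$ and $\lambda(\Omega)<\lambda(B)$. By construction $P$ preserves $\lambda$. Define $Q$ from $Q_0$ in the same way, and let $C$ and $D$ be the corresponding copulas.

Each of $P$, $Q$ and $K$ has the same transition law from all points of $B$. So Lemma \ref{renewal} applies with $\sigma=1_B$, and $p_n$ is the probability that $X_0,\dots,X_{n-1}$ all lie in $\Omega$. Part 2 of the lemma and (\ref{short}) give the bounds on $\beta_n(C)$ and $\beta_n(D)$. For $K$, (\ref{long}) gives $r_\zeta((p_n))\le c_*$, so part 1 forces $r_\zeta(\alpha(K))\le c_*$. Together with Theorem \ref{upper}, this gives $c_*\le r_\zeta(\beta(K))\le r_\zeta(\alpha(K))\le c_*$.
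\end{proof}

\subsection{Applications}
The Fr\'echet and Mardia copulas treated in \cite{L13} mix the independence copula with the two Hoeffding bounds. They are geometrically ergodic whenever the independence copula has positive weight. If it is replaced by a general geometrically ergodic copula, the lower bound $W(x,y)=\max(x+y-1,0)$ can already produce the cube root.

\begin{proposition}
There is a geometrically ergodic copula $C$ such that, for every $0<a<1$, the kernel $K$ of $aC+(1-a)W$ satisfies
\[
0<r_{1/3}(\beta(K))\le r_{1/3}(\alpha(K))<\infty.
\]
\end{proposition}

\begin{proof}
The kernel of $W$ is the reflection $x\mapsto1-x$. For integers $L\ge1$ and $k\in\mathbb Z+\frac12$ with $|k|<L$, choose disjoint intervals $I_{L,k}$ of length $L^{-4}e^{-2L}/20$, placed so that the reflection exchanges $I_{L,k}$ and $I_{L,-k}$. Let $\Omega$ be their union. Let $P_0$ translate $I_{L,k}$ onto $I_{L,k+1}$, killing the chain when $k+1>L$, and define $P$ by (\ref{complete}). Then $\sum_{n\ge1}e^np_n\le\sum_LL^{-2}/5<1/2$, so $\beta_n(P)=O(e^{-n})$ by Lemma \ref{renewal}. Theorem \ref{upper} gives $r_{1/3}(\beta(K))>0$.

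Lemma \ref{renewal} also applies to $K$, with $\sigma=a1_B$. Now $p_n$ is at least the probability of spending the first $n$ instants in $\Omega$. Up to its sign, the index $k$ moves by alternating runs $G_1,-G_2,G_3,\dots$. By Donsker's theorem there is $\delta>0$ such that the following holds for large $L$. From any $|k|\le L/2$, with probability at least $\delta$, the index stays in $(-L,L)$ during the next $2L^2$ runs and ends in $[-L/2,L/2]$. Hence $p_n\ge L^{-4}e^{-2L}\delta^{\lceil n/L^2\rceil}/20$. Take $L=\lceil n^{1/3}\rceil$ and apply part 1 of Lemma \ref{renewal}.
\end{proof}

Finally, the loss of geometric ergodicity is not confined to special examples. Standard spectral arguments show that it occurs for every absolutely regular copula that is not $\rho$-mixing. For related results on countable state spaces see Stadje and W\"ubker (2011) \cite{StW}. Write $C^T(x,y)=C(y,x)$.

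\begin{proposition}\label{char}
For an absolutely regular copula $C$, the following are equivalent.
\begin{enumerate}
\item $C$ is $\rho$-mixing.
\item Every mixture in which $C$ has positive weight is geometrically ergodic.
\item $(C+C^T)/2$ is geometrically ergodic.
\end{enumerate}
\end{proposition}

\begin{proof}
Under 1, every such mixture is $\rho$-mixing and absolutely regular \cite[Theorem 4]{L15}. An absolutely regular chain with $\rho_1<1$ is geometrically ergodic \cite[Theorem 1.3]{KM}. Applying this to a power of the kernel gives 2. Clearly 2 implies 3.

Assume 3. A reversible geometrically ergodic chain has $\rho_1<1$ (see \cite{RR} and \cite[Theorem 4]{LP}), so $\rho:=\rho_1((P+P^*)/2)<1$. If 1 fails, then $P$ has spectral radius $1$ on the centered functions. So there are $z$ with $|z|=1$ and centered complex unit vectors $f_j\in L^2(\lambda)$ with $Pf_j-zf_j\to0$. Then
\[
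1-(1-\rho)\operatorname{Var}|f_j|\ge\langle P|f_j|,|f_j|\rangle\ge|\langle Pf_j,f_j\rangle|\to1,
\]
so $|f_j|\to1$ in $L^2$. Hence there are functions $g_j$ of modulus $1$ with $f_j-g_j\to0$ in $L^2$. For every $m$, treating real and imaginary parts separately, we get
\[
8\alpha_m(P)\ge|\langle P^mg_j-\lambda(g_j),g_j\rangle|\to1\quad(j\to\infty).
\]
This contradicts the absolute regularity of $C$.
\end{proof}

\end{document}
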